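# Certified Tempering: The Stability of the Gibbs Algorithm Without a Mixing Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gibbs algorithm is the standard example of information-theoretic stability: for losses in $[0,1]$, inverse temperature $\beta$ and $n$ examples, replacing one example moves its output distribution by $O(\beta/n)$. This guarantee is usually transferred to a Markov chain implementation through a mixing bound that must hold on every dataset. We remove that requirement. For $1\le\beta\le n/100$ and $\delta\le n^{-4}$, we give an algorithm built from prior samples and Metropolis steps with a data-independent reversible proposal. For every loss in $[0,1]$ and every choice of its time parameter, it is $O(\beta/n)$-stable in total variation and $(O(\frac\beta n\log\frac1\delta),3\delta)$-differentially private. It is also $O(\beta^2/n^2)$-stable in mutual information when $\beta\log(1/\delta)\le n$. The algorithm may decline to answer, and mixing affects only its accuracy. If the Metropolis chains at inverse temperatures up to $\beta$ have relaxation time at most $\tau$ on the dataset at hand, then expected time polynomial in $n$, $\tau$, $1/\alpha$ and $\log(1/\delta)$ suffices to come within $\alpha+3\delta$ of the Gibbs distribution in total variation.

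## I. INTRODUCTION

A learning algorithm that reacts little to any single example generalizes well [2]. Raginsky, Rakhlin, Tsao, Wu and Xu [1] measured this reaction by total variation and mutual information. Their first example was the Gibbs algorithm, known in differential privacy as the exponential mechanism [3]. It is $O(\beta/n)$-stable for every bounded loss, with no condition on convexity, smoothness or dimension. However, this is a statement about an exact sample. In practice one runs a Markov chain, and deciding whether a chain has converged is computationally hard in general [13].

Earlier work has approached this difficulty in three ways. The first converts a convergence bound, uniform over datasets, into a privacy guarantee [4], [5]. This has been carried out for strongly convex objectives [6], [7] and, with exact sampling, under uniform ergodicity [8]. The second charges each step separately, so the bound deteriorates with running time [9], [10]. The third seeks bounds that hold at all times. Li, Luo and Qiao [11] obtain a generalization error of order $1/n$ for regularized Langevin dynamics on bounded Lipschitz losses, with a factor $e^{4\beta}$. Bertazzi et al. [5] obtain time-uniform privacy under assumptions on the drift. Harel et al. [12] bound the generalization gap by about $\sqrt{\beta/n}$ for any time-homogeneous process that starts from the prior and preserves the Gibbs distribution, but they do not obtain stability or privacy. To our knowledge, none of these approaches recovers the rate $\beta/n$ for arbitrary bounded losses.

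In this paper we construct a sampler that does. It runs simulated tempering and checks that walks which leave the prior can find their way back. Passing this check does not imply convergence. We show that it implies stability, and that the outcome of the check is itself stable. The resulting algorithm matches the Gibbs algorithm's stability in total variation, up to a constant, on all datasets (Theorem 1). It approximates the Gibbs distribution on those datasets where tempering is fast (Theorem 2). These guarantees concern the new algorithm, and we make no claim about the last iterate of a standard sampler.

Several ingredients are borrowed. Simulated tempering is due to [14], [15], and its weights are estimated level by level as in [16]. Testing before releasing follows Dwork and Lei [17], and the potential theory of reversible chains is classical [18]. The main new estimate is Lemma 2, which shows that the probability of a failed return is multiplicatively stable, however small it is.

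**Information-theoretic background.** We write $D(P\|P')$ for relative entropy, $d_{\rm TV}$ for total variation, and $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for squared Hellinger distance. The function $h$ is a metric, $h^2$ is jointly convex, and $h^2/2\le d_{\rm TV}\le h$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## II. LEARNING ALGORITHMS AND TEMPERING

Let $\mathsf W$ be a standard Borel hypothesis space, $\mathsf Z$ an instance space, and $\ell:\mathsf W\times\mathsf Z\to[0,1]$ a measurable loss. For $s\in\mathsf Z^n$ let $L_s(w)=\frac1n\sum_i\ell(w,z_i)$, and let $L_\mu(w)=\int\ell(w,z)\mu(dz)$. An algorithm is a Markov kernel $s\mapsto A_s$. It may return a symbol $\bot$, for which we set $\ell(\bot,z)=1$. With $S\sim\mu^{\otimes n}$ and $W\sim A_S$, its generalization error is $\operatorname{gen}(\mu,A)=\mathbb E[L_S(W)-L_\mu(W)]$.

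Two samples are *neighbors* if they differ in at most one entry. We use the following facts from [1, Lemma 2 and Theorem 1].

- If $d_{\rm TV}(A_s,A_{s'})\le b$ for all neighbors, then $A$ is $b$-stable in total variation and $|\operatorname{gen}(\mu,A)|\le b$ for every $\mu$.
- If $D(A_s\|A_{s'})\le b$ for all neighbors, then $A$ is $b$-stable in mutual information, meaning that $\frac1n\sum_i I(W;Z_i|S^{-i})\le b$ for every $\mu$.

Fix a prior $\pi$ and a $\pi$-reversible proposal kernel $Q$. Both are independent of the data, and we assume that both can be sampled. Fix $1\le\beta\le n/100$ and put
$$\varepsilon=\beta/n,\qquad K=\lceil\beta\rceil,\qquad g_j=e^{-(j\beta/K)L_s},\qquad \gamma_j=\frac{g_j\pi}{\int g_j\,d\pi}\qquad(0\le j\le K).$$
The Gibbs algorithm outputs a sample from $\gamma_K$. With primes denoting a neighboring sample,
$$e^{-1}g_j\le g_{j+1}\le g_j,\qquad |\log(g_j/g_j')|\le\varepsilon. \tag{1}$$

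**Definition 1.** Let $1\le k\le K$, $\zeta_0=1$ and $\zeta_1,\dots,\zeta_k>0$, and put $f_j=g_j/\zeta_j$. The *tempering chain* $P$ on $\Omega_k=\{0,\dots,k\}\times\mathsf W$ moves from $(j,w)$ as follows. With probability $1/3$ each, it proposes $(j+1,w)$, $(j-1,w)$, or $(j,\tilde w)$ with $\tilde w\sim Q(w,\cdot)$. Proposals outside $\Omega_k$ are rejected. Any other proposal $(i,\tilde w)$ is accepted with probability $1\wedge(f_i(\tilde w)/f_j(w))$. The *base* is $B=\{0\}\times\mathsf W$.

The chain is reversible for the finite measure $m(\{j\}\times dw)=f_j(w)\pi(dw)$. Let $J(dx,dy)$ be the off-diagonal part of $m(dx)P(x,dy)$, and define
$$\mathcal E(\varphi,\chi)=\tfrac12\int(\varphi(x)-\varphi(y))(\chi(x)-\chi(y))\,J(dx,dy).$$
Writing $\mathcal E(\varphi)=\mathcal E(\varphi,\varphi)$, we have
$$\begin{aligned}\mathcal E(\varphi)={}&\frac13\sum_{j=1}^k\int(\varphi(j,w)-\varphi(j-1,w))^2\,(f_j\wedge f_{j-1})(w)\,\pi(dw)\\&+\frac16\sum_{j=0}^k\iint(\varphi(j,w)-\varphi(j,\tilde w))^2\,(f_j(w)\wedge f_j(\tilde w))\,\pi(dw)Q(w,d\tilde w).\end{aligned}\tag{2}$$

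Fix a time parameter $\lambda\in(0,1]$. A *killed walk* follows $P$ and stops on reaching $B$. Before each step from outside $B$, it is killed with probability $\lambda/(1+\lambda)$. If $T$ is the hitting time of $B$ for $P$, the killed walk from $x$ reaches $B$ with probability
$$u(x)=\mathbb E_x(1+\lambda)^{-T}.$$
A straight descent to $B$ has probability bounded away from zero, so $T<\infty$ almost surely and $\inf u>0$. We have $u=1$ on $B$ and $(1+\lambda)u=Pu$ off $B$. Hence
$$\mathcal E(u,\varphi)+\lambda\int u\varphi\,dm=0\quad\text{for every bounded }\varphi\text{ vanishing on }B. \tag{3}$$

The central quantity in our analysis is
$$q=\int u(1-u)\,dm.$$
It measures the states from which return is neither nearly certain nor nearly impossible. Taking $\varphi=1-u$ in (3) gives
$$\mathcal E(u)=\lambda q. \tag{4}$$

**Definition 2.** A *trial* draws $w\sim\pi$, takes one step of $P$ from $(0,w)$, and continues as a killed walk. If this walk is killed at $y$, an independent killed walk is started from $y$. The trial is *confirmed at $y$* if the second walk reaches $B$, and *stranded* if the second walk is also killed.

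**Lemma 1.** *A trial is confirmed at $dy$ with probability $\lambda u(y)^2m(dy)$, for $y\notin B$. It is stranded with probability $\lambda q$. Its expected number of steps is at most $1+2/\lambda$.*

*Proof.* The restriction of $m$ to $B$ is $\pi$. By reversibility, the probability that the chain avoids $B$ at times $1,\dots,t$ and is in $dy$ at time $t$ equals $m(dy)\mathbb P_y(T=t)$. Killing occurs exactly then with probability $\lambda(1+\lambda)^{-t}$. Summing over $t\ge1$ gives $\lambda u(y)m(dy)$. The second walk contributes a factor $u(y)$ or $1-u(y)$. Each killed walk takes at most $1/\lambda$ steps on average. ∎

Call two chains on $\Omega_k$ *$\rho$-close* if $dm'/dm$ and $dJ'/dJ$ take values in $[e^{-\rho},e^\rho]$. This holds whenever $|\log(f_j/f_j')|\le\rho$ for all $j$.

**Lemma 2.** *Consider two $\rho$-close chains with the same $\lambda$, where $0<\rho\le1/10$. Put $\kappa=1/(e^\rho-1)$. Then*
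$$q'\le e^{5\rho}q, \tag{5}$$
$$\|u-u'\|_{L^2(m)}\le3\rho\sqrt q, \tag{6}$$
$$\int u^2\big((u/u')^\kappa-1\big)_+\,dm\le13\kappa q. \tag{7}$$

*Proof.* Let $r=dm'/dm$ and $b=e^\rho-1$. We change $m$ first and $J$ second.

For the unprimed chain $(X_t)$, define $v(x)=\mathbb E_x\prod_{t<T}(1+\lambda r(X_t))^{-1}$. Then $v=1$ on $B$, and $v$ satisfies (3) with the form $\mathcal E$ and the measure $m'$. The function $t\mapsto1-(1+\lambda t)^{-T}$ is nondecreasing, concave and zero at zero. Therefore $e^{-\rho}(1-u)\le1-v\le e^\rho(1-u)$, and $|v-u|\le b(1-u)$. Testing the equations for $v$ and $u$ against $v-u$ and subtracting gives
$$\mathcal E(v-u)+\lambda\int(v-u)^2dm'=\lambda\int u(v-u)(1-r)\,dm\le b^2\lambda q. \tag{8}$$
With (4), this implies $\mathcal E(v)\le e^{2\rho}\lambda q$.

Next, test the equations for $u'$ and $v$ against $u'-v$. Since $|1-t|\le b\sqrt t$ on $[e^{-\rho},e^\rho]$, Cauchy–Schwarz gives
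$$\mathcal E'(u'-v)+\lambda\int(u'-v)^2dm'=(\mathcal E-\mathcal E')(v,u'-v)\le b\sqrt{\mathcal E(v)\,\mathcal E'(u'-v)}.$$
The left side is thus at most $b^2e^{2\rho}\lambda q$. Consequently,
$$\sqrt{\lambda q'}=\sqrt{\mathcal E'(u')}\le(e^{3\rho/2}+be^\rho)\sqrt{\lambda q}\le e^{5\rho/2}\sqrt{\lambda q},$$
which is (5). Combining the same bound with (8) gives $\|u-u'\|_{L^2(m)}\le e^{\rho/2}b(1+e^\rho)\sqrt q\le3\rho\sqrt q$, which is (6).

For (7) we use a power function that is convex relative to both forms at once, in the spirit of [19]. Let $\Psi(x,y)=x^{\kappa+2}y^{-\kappa}$. For $t\in[e^{-\rho},e^\rho]$, the quadratic form
$$\Psi_{xx}\,\xi^2+(1+t)\Psi_{xy}\,\xi\xi'+t\,\Psi_{yy}\,\xi'^2$$
is nonnegative at every $x,y>0$. Indeed, its discriminant condition is $(t-1)^2/(4t)\le1/(\kappa(\kappa+2))$. The left side is at most $b^2/(4+4b)$, and the right side equals $b^2/(1+2b)$.

For each edge, take $t=dJ'/dJ$ and integrate this form along the segment joining the values of $(u,u')$ at the two endpoints. This gives
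$$\mathcal E(u,\Psi_x(u,u'))+\mathcal E'(u',\Psi_y(u,u'))\ge0.$$
The bounded functions $\Psi_x(u,u')-(\kappa+2)$ and $\Psi_y(u,u')+\kappa$ vanish on $B$. Use them in (3) for $u$ and $u'$, respectively, and add the two equations. With $p=\kappa+2-\kappa r\in[1,3]$, we get
$$\int\Big[p\,u^2\big((u/u')^\kappa-1\big)-p\,u(1-u)-\kappa r(u-u')\Big]dm\le0.$$
Where $u<u'$, Bernoulli's inequality gives $u^2(1-(u/u')^\kappa)\le\kappa(u'-u)$. The left side of (7) is therefore at most $3q+\kappa(3+e^\rho)\int|u-u'|\,dm$. Finally,
$$|u-u'|\le u(1-u')+u'(1-u)=(u-u')^2+u(1-u)+u'(1-u'),$$
so $\int|u-u'|\,dm\le(9\rho^2+1+e^{6\rho})q\le3q$. Since $\kappa\ge9$, (7) follows. ∎

## III. INFORMATION STABILITY AND GENERALIZATION

Fix $0<\delta\le n^{-4}$ and set
$$\theta=10^{-4},\qquad N=\frac{2\log(1/\delta)}{\theta\lambda},\qquad M=\left\lceil\frac{66\log(2K/\delta)}{\varepsilon^2\lambda}\right\rceil.$$
Below, "chain $k$" is the tempering chain on $\Omega_k$ with weights $\zeta_0,\dots,\zeta_k$. Every trial uses fresh randomness.

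**Definition 3.** *Certified tempering* is the following algorithm.

1. *Weights.* Set $\zeta_0=1$ and $\zeta_1=1/e$. For $k=1,\dots,K-1$, run $M$ trials on chain $k$. Let $Y_i=e^{-(\beta/K)L_s(w)}$ if trial $i$ is confirmed at a state $(k,w)$, and $Y_i=0$ otherwise. Set $\zeta_{k+1}=\zeta_k\max\{\frac16,\frac1{\lambda M}\sum_iY_i\}$.
2. *Check.* For each $k=1,\dots,K$, run an independent $\mathrm{Poisson}(N)$ number of trials on chain $k$. If any is stranded, the result is $\bot$.
3. *Sample.* Otherwise, run $M$ trials on chain $K$. The result is the hypothesis $w$ of the first trial confirmed at a state $(K,w)$, or $\bot$ if there is none.
4. *Output.* Return the result with probability $1-\delta$. With probability $\delta/2$ each, return instead $\bot$ or a fresh draw from $\pi$.

**Theorem 1.** *Let $\ell$ take values in $[0,1]$, and let $1\le\beta\le n/100$, $0<\lambda\le1$ and $0<\delta\le n^{-4}$. Certified tempering takes at most $Cn^2\beta^{-1}\lambda^{-2}\log(1/\delta)$ steps in expectation. For all neighbors $s,s'$ and all measurable $F$, with $\varepsilon=\beta/n$,*
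$$d_{\rm TV}(A_s,A_{s'})\le C\varepsilon, \tag{9}$$
$$A_s(F)\le e^{C\varepsilon\log(1/\delta)}A_{s'}(F)+3\delta, \tag{10}$$
$$D(A_s\|A_{s'})\le C\varepsilon^2\big(1+\varepsilon\log(1/\delta)\big). \tag{11}$$
*In particular, $|\operatorname{gen}(\mu,A)|\le C\beta/n$ for every $\mu$. The constants do not depend on $\pi$, $Q$, $\ell$ or $\lambda$.*

**Remark 1.** The order of (9) is optimal among algorithms that approximate the Gibbs distribution to within $o(\varepsilon)$ on easy instances. Take $\mathsf W=\mathsf Z=\{0,1\}$, a uniform prior and $\ell(w,z)=\mathbf 1\{w\ne z\}$. The Gibbs distributions of a balanced sample and of its neighbor are at distance $\frac12\tanh\varepsilon$.

The weights depend on the data, and each is computed from a chain that uses the previous ones. We must show that their sensitivities do not accumulate over the $K$ levels.

Let $u_k$, $q_k$ and $\mathcal E_k$ refer to chain $k$, and define
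$$a_k=\int u_k(k,w)^2f_k(w)\,\pi(dw),\qquad \bar\zeta_{k+1}=\int u_k(k,w)^2g_{k+1}(w)\,\pi(dw).$$
Call the update that defines $\zeta_{k+1}$ *good* if either $\max_{j\le k}q_j>\theta$ or $|\log(\zeta_{k+1}/\bar\zeta_{k+1})|\le\varepsilon$. Call the weight vector $\zeta$ *accurate* if all its updates are good.

**Lemma 3.** *If the updates defining $\zeta_2,\dots,\zeta_k$ are good and $q_1,\dots,q_k\le\theta$, then $a_k\ge1/2$. Moreover, $\zeta$ is accurate with probability at least $1-\delta$.*

*Proof.* By construction, $f_k\le6f_{k-1}$. Put $U=u_{k-1}(k-1,\cdot)$, with $U=1$ if $k=1$. Put $V_0=u_k(k-1,\cdot)$ and $V_1=u_k(k,\cdot)$. All norms in this proof are in $L^2(f_k\pi)$. We have $\|U\|^2\ge e^{-\varepsilon}$, by goodness if $k\ge2$ and because $f_1\ge1$ if $k=1$.

For $k\ge2$, apply (3) on chain $k-1$ to the restriction of $1-u_k$. Every edge of chain $k-1$ belongs to chain $k$, so (4) gives
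$$\lambda\int_{\Omega_{k-1}}u_{k-1}(1-u_k)\,dm=\mathcal E_{k-1}(u_{k-1},u_k)\le\lambda\sqrt{q_{k-1}q_k}\le\lambda\theta.$$
As $(U-V_0)_+^2\le U(1-V_0)$, it follows that $\|(U-V_0)_+\|^2\le6\theta$. For $k=1$ this term is zero. By (2) and (4), $\|V_0-V_1\|^2\le18\lambda q_k\le18\theta$. Hence
$$\sqrt{a_k}=\|V_1\|\ge e^{-\varepsilon/2}-\sqrt{6\theta}-\sqrt{18\theta}\ge1/\sqrt2.$$

Now condition on good earlier updates with $q_1,\dots,q_k\le\theta$. By Lemma 1, the $Y_i\in[0,1]$ are i.i.d. with mean $\lambda\bar\zeta_{k+1}/\zeta_k\ge\lambda a_k/e\ge\lambda/(2e)$. By the Chernoff bound, their average has relative error above $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2\lambda M/(24e))\le\delta/K$. Outside this event the maximum with $1/6$ has no effect, and the update is good. A union bound over the first bad update completes the proof. ∎

**Lemma 4.** *Let $\zeta,\zeta'$ be any accurate weight vectors for neighbors $s,s'$. Suppose that $q_k\le\theta/2$ for all $k$. Then, for every $k$, the two chains on $\Omega_k$ are $5\varepsilon$-close and $q_k'\le\theta$.*

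*Proof.* We prove by induction that $|\log(\zeta_k/\zeta_k')|\le4\varepsilon$. This is clear for $k\le1$. If it holds up to $k$, the chains on $\Omega_k$ are $5\varepsilon$-close by (1). Then (5) gives $q'_k\le e^{25\varepsilon}\theta/2\le\theta$, and the same holds at earlier levels.

Suppose that $k<K$. By (6) and Lemma 3,
$$\int(u_k-u_k')^2(k,w)\,g_{k+1}(w)\,\pi(dw)\le225\varepsilon^2\,\frac\theta2\,\zeta_k,\qquad \bar\zeta_{k+1}\ge\frac{\zeta_k}{2e}.$$
The ratio of the first integral to $\bar\zeta_{k+1}$ is at most $225e\theta\varepsilon^2\le\varepsilon^2/16$. By the triangle inequality in $L^2(g_{k+1}\pi)$, replacing $u_k$ by $u_k'$ changes $\log\bar\zeta_{k+1}$ by at most $\varepsilon$. Replacing $g_{k+1}$ by $g'_{k+1}$ costs another $\varepsilon$. The two good updates cost $\varepsilon$ each, for a total of $4\varepsilon$. ∎

*Proof of Theorem 1.* The expected number of trials is at most $K(N+M)$, so Lemma 1 gives the running time.

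Given $\zeta$, Lemma 1 shows that the result of steps 2 and 3 has law
$$R=\psi\sigma\,\nu+(1-\psi\sigma)\mathbf 1_\bot,$$
where $\mathbf 1_\bot$ is the point mass at $\bot$ and
$$\psi=e^{-X},\quad X=N\lambda\sum_{k=1}^Kq_k,\quad \sigma=1-(1-\lambda a_K)^M,\quad \nu(dw)=\frac{u_K(K,w)^2f_K(w)\pi(dw)}{a_K}.$$
We claim that, for any accurate $\zeta$ and $\zeta'$,
$$h(R,R')\le C\varepsilon,\qquad R(F)\le e^{C\varepsilon\log(1/\delta)}R'(F)+2\delta. \tag{12}$$

If both runs have some $q_k>\theta/2$, then $\psi,\psi'\le\delta$, and (12) follows from $\delta\le\varepsilon^2$. Otherwise Lemma 4 applies, possibly with the runs interchanged. Corresponding chains are then $5\varepsilon$-close, and all $q_k,q_k'$ are at most $\theta$. Lemma 3 gives $a_K,a_K'\ge1/2$, so $\sigma,\sigma'\ge1-\delta$. We compare the checks and the samples in turn.

*The check.* By (5), $|\log(X/X')|\le25\varepsilon$. Both $\sqrt\psi$ and $\sqrt{1-\psi}$ are 1-Lipschitz functions of $\log X$, so each changes by at most $25\varepsilon$. Concavity of $1-e^{-X}$ gives $1-\psi\le e^{25\varepsilon}(1-\psi')$. If $\psi>\delta$, then $X<\log(1/\delta)$, and hence $\psi\le e^{C\varepsilon\log(1/\delta)}\psi'$.

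*The sample.* Let $V=u_K(K,\cdot)\sqrt{f_K}\in L^2(\pi)$, so that $\|V\|^2=a_K\ge1/2$. By (6) and closeness, $\|V-V'\|\le C\varepsilon\|V\|$. After normalization this gives
$$h(\nu,\nu')\le C\varepsilon,\qquad a_K'/a_K\le e^{C\varepsilon}.$$
Let $\kappa=1/(e^{5\varepsilon}-1)$. By (7), the set where $(u_K/u_K')^\kappa>1+\kappa/\delta$ has $\nu$-measure at most $26\theta\delta\le\delta$. Outside this set, since $\kappa\le n\le1/\delta$,
$$\log\frac{d\nu}{d\nu'}\le\frac2\kappa\log\Big(1+\frac\kappa\delta\Big)+C\varepsilon\le C\varepsilon\log(1/\delta).$$

Replacing $\sigma$ by $1$ moves $R$ by at most $\sqrt{2\delta}$ in Hellinger distance. The Hellinger estimates for the check and the sample therefore give the first part of (12). The second part follows by treating $F\cap\mathsf W$ and $F\cap\{\bot\}$ separately, with an additive error of $\delta$ for each.

*Averaging over the weights.* Let $\bar R_s$ be the mean of $R$ conditional on accuracy, and let $\tilde A_s$ be its unconditional mean. The bounds (12) hold for all accurate pairs, so they hold for $\bar R_s$ and $\bar R_{s'}$. By Lemma 3,
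$$(1-\delta)\bar R_s(F)\le\tilde A_s(F)\le\bar R_s(F)+\delta.$$
Step 4 is independent of the data. We conclude that (10) holds and that $h(A_s,A_{s'})\le C\varepsilon$, which implies (9).

*Relative entropy.* Always $f_K\le6^K$, so Lemma 1 gives $\tilde A_s\le\lambda M6^K\pi$ on $\mathsf W$. Because of step 4, the likelihood ratio $t=dA_s/dA_{s'}$ is at most $\Lambda=2\lambda M6^K/\delta$, and $\log\Lambda\le C(K+\log(1/\delta))$.

Let $a$ be the exponent in (10), and let $E=\{t>2e^a\}$. Then (10) gives $A_s(E)\le6\delta$. Off $E$ we use the elementary inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$. Thus
$$D(A_s\|A_{s'})\le C(1+a)\,h^2(A_s,A_{s'})+6\delta\log\Lambda.$$
Since $\delta\le n^{-4}$, the last term is at most $Cn^{-2}\le C\varepsilon^2$. This proves (11). ∎

## IV. ACCURACY AND EXCESS RISK

An algorithm that always returns $\bot$ is also stable, so it remains to show that certified tempering samples correctly when tempering is fast. We prove a version that also allows a part of the hypothesis space to be practically inaccessible.

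Fix $s$ and a measurable set $G\subseteq\mathsf W$ with $\pi(G)\ge1/2$. Let $m^*$ and $\mathcal E_k^*$ refer to the chains with the ideal weights $\zeta_0^*=1$ and $\zeta_j^*=\int_Gg_j\,d\pi$ for $j\ge1$. Let $\chi$ be the indicator of $B\cup(\{1,\dots,K\}\times G)$, and define
$$H_G(s)=\max_{k\le K}\ \sup_\varphi\frac{\big(\int_{\Omega_k}\chi\varphi\,dm^*\big)^2}{\mathcal E^*_k(\varphi)},\qquad \Phi_G(s)=\mathcal E_K^*(\chi).$$
The supremum is over bounded nonzero $\varphi$ vanishing on $B$. The quantity $H_G$ measures the time needed to return to the base from $G$, and $\Phi_G$ is the equilibrium flow into the complement of $G$. For $G=\mathsf W$ we have $\Phi_G=0$, and the supremum is the usual variational formula for $\int\mathbb E_xT\,m^*(dx)$. The algorithm knows neither $G$ nor the ideal weights.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $s$ and every $G$ with $\pi(G)\ge1/2$,*
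$$d_{\rm TV}\big(A_s,\gamma_K(\cdot\,|\,G)\big)\le C\beta\log(1/\delta)\Big(\lambda H_G(s)+\frac{\Phi_G(s)}\lambda\Big)+3\delta. \tag{13}$$

*Proof.* Put $\eta=\lambda H_G+\Phi_G/\lambda$. We may assume that $\eta$ is below a small absolute constant, since otherwise (13) is trivial. Condition on an accurate $\zeta$. We prove by induction that $\zeta_j/\zeta_j^*\in[1/3,2]$, which holds for $j\le1$.

If this holds for $j\le k$, then on chain $k$ we have $m^*/2\le m\le3m^*$ and $\mathcal E^*/2\le\mathcal E\le3\mathcal E^*$. The function $\varphi=\chi-u_k$ vanishes on $B$ and satisfies $\chi\varphi\ge0$. Therefore
$$\int\chi\varphi\,dm\le3\sqrt{2H_G\,\mathcal E(\varphi)}. \tag{14}$$
By (3),
$$\mathcal E(\varphi)+\lambda\int\varphi^2dm=\mathcal E(\chi,\varphi)+\lambda\int\chi\varphi\,dm\le\big(\sqrt{3\Phi_G}+3\lambda\sqrt{2H_G}\big)\sqrt{\mathcal E(\varphi)}.$$
The left side is thus at most $C\lambda\eta$. Using (4), (14) and $|u_k^2-\chi|\le2\chi\varphi+\varphi^2$, we obtain
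$$q_k\le\frac{2\mathcal E(\chi)+2\mathcal E(\varphi)}\lambda\le C\eta,\qquad \int|u_k^2-\chi|\,dm\le C\eta. \tag{15}$$
In particular, $q_k\le\theta$. For $k<K$, we also get $|\bar\zeta_{k+1}-\zeta_{k+1}^*|\le C\eta\zeta_k\le C\eta\zeta_{k+1}^*$. Since the next update is good, the induction continues.

By (15), the check fails with probability at most $N\lambda\sum_kq_k\le C\beta\eta\log(1/\delta)$. By Lemma 3, step 3 fails with probability at most $\delta$. As $\int_Gf_K\,d\pi\ge1/2$, (15) gives $d_{\rm TV}(\nu,\gamma_K(\cdot|G))\le C\eta$. Inaccurate weights and step 4 contribute $\delta$ each. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, for every $\mu$ and every probability measure $\omega$ on $\mathsf W$,*
$$\mathbb EL_\mu(W)\le\int L_\mu\,d\omega+\frac{D(\omega\|\pi)}\beta+\frac{C\beta}n+\mathbb E\big[1\wedge C\lambda\beta H_{\mathsf W}(S)\log(1/\delta)\big].$$

*Proof.* The Gibbs variational principle gives $\int L_s\,d\gamma_K\le\int L_s\,d\omega+D(\omega\|\pi)/\beta$. Apply Theorem 2 with $G=\mathsf W$, take expectations, and use the generalization bound of Theorem 1. ∎

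### A. Examples

*1) Rapidly mixing Metropolis chains:* Let $P_j$ be the Metropolis chain for $\gamma_j$ with proposal $Q$. Its relaxation time is at most $\tau$ if, for all bounded $\varphi$,
$$\operatorname{Var}_{\gamma_j}(\varphi)\le\frac\tau2\iint(\varphi(w)-\varphi(\tilde w))^2\gamma_j(dw)P_j(w,d\tilde w).$$

**Theorem 3.** *Under the assumptions of Theorem 1, let $\tau\ge1$, $\alpha\in(0,1)$ and $\lambda=c\alpha/(\beta^4\tau\log(1/\delta))$, where $c>0$ is a small absolute constant. On every sample, certified tempering satisfies (9)–(11) and takes at most $Cn^2\beta^7\tau^2\alpha^{-2}\log^3(1/\delta)$ steps in expectation. On every sample for which $P_1,\dots,P_K$ have relaxation time at most $\tau$,*
$$d_{\rm TV}(A_s,\gamma_K)\le\alpha+3\delta.$$

*Proof.* By Theorems 1 and 2, it suffices to show that $H_{\mathsf W}\le3eK^3(4\tau+1)$. This is a standard decomposition argument; compare [20].

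Let $\varphi$ vanish on $B$, and write $\varphi_j=\varphi(j,\cdot)$ and $b_j=\int\varphi_j\,d\gamma_j$. Let $v_j$ and $r_j$ be the contributions of index $j$ to the first and second lines of (2), with the ideal weights. Then $\operatorname{Var}_{\gamma_j}(\varphi_j)\le3\tau r_j$, and $b_0=r_0=0$. By (1), the measure $\gamma_j\wedge\gamma_{j-1}$ has mass at least $1/e$. Comparing $b_j$ and $b_{j-1}$ with the means of $\varphi_j$ and $\varphi_{j-1}$ under its normalization gives
$$|b_j-b_{j-1}|\le\sqrt{3e}\,\big(\sqrt{\tau r_j}+\sqrt{v_j}+\sqrt{\tau r_{j-1}}\big).$$
Summing and applying Cauchy–Schwarz yields $b_j^2\le3eK(4\tau+1)\mathcal E_k^*(\varphi)$. The claim follows because $\int\varphi\,dm^*=\sum_jb_j$. ∎

Thus $\tau$ can be guessed. A wrong guess may cost accuracy, but it leaves the stability and privacy guarantees intact.

*2) A hidden minimum:* Let $\beta\ge2$, $\ell(w,z)=\mathbf 1_G(w)$, $\pi(G^c)=e^{-\beta/2}$ and $Q(w,\cdot)=\pi$. The Gibbs distribution gives $G$ mass at most $e^{-\beta/2}$. From (2), $\Phi_G\le Ke^{-\beta/2}$, and the edges between levels alone give $H_G\le12K^3$. Take $n$ polynomial in $\beta$, $\delta=n^{-4}$ and $\lambda=\beta^{-5}$. As $\beta\to\infty$, Theorem 2 shows that the check passes and the output lies in $G$ with probability tending to one. The check therefore accepts chains that are very far from equilibrium, and Theorem 1 covers them too.

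*3) Other local moves:* The proofs use the moves within a level in only two ways. They must be reversible for $g_j\pi$, and their off-diagonal edge measure $g_j(w)\pi(dw)P_j(w,d\tilde w)$ must change by a factor in $[e^{-\varepsilon},e^\varepsilon]$ between neighbors. Consider Metropolis–Hastings moves whose proposal densities depend on the data but change by a factor in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. Then (9)–(11) and (13) remain valid with $\varepsilon=\beta/n+\varepsilon_1$, provided that this is at most $1/100$. For example, take a differentiable $L$-Lipschitz loss on $\mathbb R^d$ and a prior with a Lebesgue density. A gradient step of size $t$, followed by noise with density proportional to $e^{-\|\cdot\|_2/r}$, has $\varepsilon_1=2tL/(rn)$.

**Remark 2.** The guarantees cover the returned value only, and not the weights, the trajectories or the realized running time. We have not optimized the constants or the polynomial in Theorem 3. We do not know whether (10) can be improved to pure differential privacy with a comparable running time.

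## REFERENCES

[1] M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, and A. Xu, "Information-theoretic analysis of stability and bias of learning algorithms," *IEEE Information Theory Workshop*, 2016.

[2] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.

[3] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[4] Y.-X. Wang, S. Fienberg, and A. Smola, "Privacy for free: Posterior sampling and stochastic gradient Monte Carlo," *ICML*, 2015.

[5] A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus, "Differential privacy guarantees of Markov chain Monte Carlo algorithms," *ICML*, 2025.

[6] A. Ganesh and K. Talwar, "Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC," *NeurIPS*, 2020.

[7] Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg, and Z. Bu, "Tractable MCMC for private learning with pure and Gaussian differential privacy," arXiv:2310.14661.

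[8] J. Seeman, M. Reimherr, and A. Slavković, "Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms," arXiv:2204.01132.

[9] M. Heikkilä, J. Jälkö, O. Dikmen, and A. Honkela, "Differentially private Markov chain Monte Carlo," *NeurIPS*, 2019.

[10] W. Mou, L. Wang, X. Zhai, and K. Zheng, "Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints," *COLT*, 2018.

[11] J. Li, X. Luo, and M. Qiao, "On generalization error bounds of noisy gradient methods for non-convex learning," *ICLR*, 2020.

[12] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry, "Temperature is all you need for generalization in Langevin dynamics and other Markov processes," *NeurIPS*, 2025.

[13] N. Bhatnagar, A. Bogdanov, and E. Mossel, "The computational complexity of estimating MCMC convergence time," *RANDOM*, 2011.

[14] E. Marinari and G. Parisi, "Simulated tempering: A new Monte Carlo scheme," *Europhys. Lett.*, 1992.

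[15] C. J. Geyer and E. A. Thompson, "Annealing Markov chain Monte Carlo with applications to ancestral inference," *J. Amer. Statist. Assoc.*, 1995.

[16] R. Ge, H. Lee, and A. Risteski, "Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo," *NeurIPS*, 2018.

[17] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.

[18] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[19] A. Carbonaro and O. Dragičević, "Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients," *J. Eur. Math. Soc.*, 2020.

[20] N. Madras and Z. Zheng, "On the swapping algorithm," *Random Structures Algorithms*, 2003.
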